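# Minimax Generalization of GANs for Disconnected Support with Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately generative adversarial networks (GANs) can learn a probability measure on $[0,1]^D$ whose support splits into $M$ components. The components have unknown $\alpha$-smooth boundaries and carry $\beta$-smooth densities, and the error is measured against $\gamma$-Hölder test functions. For $n$ observations and $M\le n^{1/(2\beta+D)}$, we construct a ReLU GAN whose error has order
$$n^{-1/2}+n^{-\frac{\beta+\gamma}{2\beta+D}}+M\,n^{-\frac{\alpha+\gamma}{\alpha+D-1}},$$
and we prove that no estimator does better. The order is exact in both $n$ and $M$, apart from a logarithm at two values of $\gamma$. We also find the rate for any number $M\le n$ of small clusters, and the total variation rate for every $M$. The components need not be separated, and the densities may vanish. Linear methods, including kernel estimators, cannot beat $n^{-(1+\gamma)/(2+D)}$, however smooth the pieces are.

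## 1 Introduction

*Generative adversarial networks* (Goodfellow et al., 2014) fit a sampler to data by playing it against a family of discriminators. Clustered data make a natural test for the method, because the density jumps along surfaces whose positions are unknown.

The paper *Understanding GANs via Generalization Analysis for Disconnected Support*, cited below as [UG], formalized this situation. Its Theorem 1 bounds the error of a GAN by a sampling term, an approximation term and an observation term. The observation term contains the complexity of the whole class of test functions and does not improve with the smoothness of the target. For Lipschitz discriminators it is of order $n^{-1/D}$ at best. Later minimax results for GANs do exploit smoothness, but their models exclude densities that are highly smooth on each side of an unknown jump (Section 5.1).

We close this gap while letting the number of components grow with $n$. The main device is a family of discriminators whose resolution increases near candidate boundaries. The contributions are as follows:

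1. We prove a three-term generalization bound whose observation term is the minimax rate, jointly in the sample size and in the number and size of the components (Theorems 1 and 2).
2. Under the smoothness assumptions of [UG], we improve the Wasserstein rate to $n^{-(\beta+1)/(2\beta+D)}$, with a constant independent of $M$ for $M\le n^{1/(2\beta+D)}$ (Corollary 1).
3. We determine the total variation rate for every $M$. For that loss, the threshold on $M$ is exact (Theorem 3).
4. We prove a lower bound for linear estimators, which establishes an advantage of GANs in a common loss (Proposition 1).

Complete proofs appear in the supplementary materials.

## 2 Preliminaries

### 2.1 Notation

Write $I=[0,1]$, $\lambda$ for Lebesgue measure, and $Pf=\int f\,dP$. For $s>0$, the ball $H^s_K(I^d)$ consists of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $K$, those of top order being $(s-\lceil s\rceil+1)$-Hölder with constant $K$. The ball $H^0_K$ consists of the Borel functions bounded by $K$.

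We fix $D\ge2$, $\alpha\ge1$, $\beta>0$, $\gamma\ge0$, $J\ge2D$ and $K\ge2^D$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these six numbers. Logarithms have base 2, and $n\ge2$.

### 2.2 General Framework of GANs

For a function class $\mathcal F$, put $d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|$. Our loss is $d_\gamma:=d_{H^\gamma_1(I^D)}$. Thus $d_0$ is twice the total variation distance, and $d_1$ is equivalent to the Wasserstein-1 distance. The discriminators in [UG] are uniformly bounded and Lipschitz, so the loss used there is at most a constant multiple of $d_1$.

Let $P_n$ be the empirical measure of $n$ independent observations from $P^*$. For $g:I^D\to I^D$, let $P_g$ be the law of $g(Z)$ with $Z$ uniform on $I^D$. Let $P_{g,m}$ be the empirical measure of $g(Z_1),\dots,g(Z_m)$, for independent copies $Z_i$ of $Z$. The GAN estimator is $P_{\hat g}$, where
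$$\hat g\in\operatorname*{argmin}_{g\in\mathcal G}d_{\mathcal F}(P_n,P_{g,m}).\tag{1}$$

### 2.3 Deep Neural Networks for Generators and Discriminators

Let $\Xi(S,B,L)$ denote the ReLU networks with at most $L$ layers and at most $S$ nonzero parameters, each bounded by $B$. The last layer is affine. Our classes $\mathcal F=-\mathcal F$ and $\mathcal G$ will be finite subsets of such classes, chosen before the data are seen.

## 3 Disconnected Support Property

### 3.1 Introduction and Example

A support can have many components in two rather different ways. It may consist of $M$ long curved layers that each cross the cube, or of $M$ compact clusters of diameter about $M^{-1/D}$. The layers have much more boundary. We use a size parameter $r$ to cover both cases and those in between.

### 3.2 Mathematical Formulation of Disconnected Supports

A *horizon set* has the form $\{y\in I^D:\pm(y_d-h(y_{-d}))\ge0\}$, where $h\in H^\alpha_K(I^{D-1})$ and $y_{-d}$ omits coordinate $d$. Let $\mathcal S_{\alpha,J}$ be the family of intersections of $J$ horizon sets. For $r=2^{-k}$ with $k\in\{0,1,\dots\}$, a *window* is a cube $o+rI^D\subset I^D$ with $o\in(r/2)\mathbb Z^D$. Its *local coordinates* are $y=(x-o)/r$.

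**Definition 1.** (Locally Smooth Measures with $M$ Components)
The class $\mathcal P=\mathcal P(M,r)$ consists of the probability measures with a density
$$p(x)=\sum_{i=1}^M(u_i\mathbf 1_{S_i})\Big(\frac{x-o_i}{r}\Big),\qquad S_i\in\mathcal S_{\alpha,J},\quad u_i\in H^\beta_K(I^D),$$
where each $o_i+rI^D$ is a window and the components $o_i+rS_i$ overlap only in null sets.

Components may be empty, may touch, and may have corners or cusps. Note that $p\le K$ almost everywhere.

The setting of [UG] corresponds to $r=1$, $\alpha=2\beta$, $\beta\ge1$ and $D\ge3$. There, local smoothness is defined through generators, and Lemma 1 of [UG] deduces that the local densities are $\beta$-smooth. We take that conclusion as the definition, with explicit norm bounds and with local densities defined on the whole cube.

Two quantities govern the results:
$$\mu:=Mr^D,\qquad \nu:=nr^D.$$
They are the average numbers of components and of observations per cube of side $r$. We assume $\mu\ge1$ and $\nu\ge1$ throughout. For $r=1$ they are simply $M$ and $n$.

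### 3.3 Difficulty with Disconnected Supports

An estimator is *linear* if it equals $n^{-1}\sum_i\kappa(X_i,\cdot)$ for a kernel $\kappa$ of signed measures on $I^D$ with $\sup_x|\kappa(x,\cdot)|(I^D)<\infty$. The kernel may depend on $n$. Examples are the empirical measure and kernel or series estimators with deterministic tuning.

**Proposition 1.** (Limit of Linear Methods)
*If $M\ge2$, every linear estimator satisfies*
$$\sup_{P\in\mathcal P(M,1)}\mathbb E\,d_\gamma(P,\hat P)\gtrsim n^{-\frac{1+\gamma}{2+D}}.$$

The exponent $1/(2+D)$ appears in Proposition 1 of [UG] as an upper bound for one example. A comparison of methods needs a lower bound such as this one.

## 4 Generalization by GANs

Define the rate and the bandwidth
$$\rho:=n^{-1/2}+r^\gamma\nu^{-\frac{\beta+\gamma}{2\beta+D}}+\mu\, r^\gamma\nu^{-\frac{\alpha+\gamma}{\alpha+D-1}},\qquad \delta:=r\nu^{-\frac1{2\beta+D}}.\tag{2}$$
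Let $\bar\rho$ be $\rho$ with its first term multiplied by $\log n$ if $\gamma=D/2$, and its third term multiplied by $\log n$ if $\gamma=(D-1-\alpha)/2$. For every other $\gamma$, we have $\bar\rho=\rho$.

Until Theorem 3 we assume
$$\mu\le K\nu^{1/(2\beta+D)}.\tag{3}$$
Given a generator budget $\Gamma\ge\delta^{-D}$ and a sufficiently large constant $C_1$, set
$$L=\lceil C_1\log^{C_1}(n\Gamma)\rceil,\quad B=(n\Gamma)^{C_1},\quad S_g=L\Gamma,\quad S_f=L\Big(\delta^{-D}+M\nu^{\frac{D-1}{\alpha+D-1}}\Big).$$

**Lemma 1.** (Boundary-Adapted Discriminators)
*There is a finite symmetric class $\mathcal F\subset\Xi(S_f,B,L)$, bounded by a constant and with $\log|\mathcal F|\le S_f$, such that for all $P,Q\in\mathcal P$:*

*(a) $d_\gamma(P,Q)\le d_{\mathcal F}(P,Q)+C\rho$;*

*(b) $\mathbb E\,d_{\mathcal F}(P_n,P)\lesssim\bar\rho$ when the observations are drawn from $P$.*

**Lemma 2.** (Approximation by Generators)
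*There is a finite class $\mathcal G=\{g_P:P\in\mathcal P\}\subset\Xi(S_g,B,L)$, with $\log|\mathcal G|\le S_g$, such that*
$$d_\gamma(P,P_{g_P})+d_{\mathcal F}(P,P_{g_P})\lesssim\varepsilon(\Gamma)+n^{-1},$$
*where*
$$\varepsilon(\Gamma):=\delta^\gamma\Big\{(r^D\Gamma)^{-\beta/D}+\mu(M/\Gamma)^{\alpha/(D-1)}\Big\}.$$

These two classes give the main theorem.

**Theorem 1.** (Generalization of GANs)
*Assume (3). Let $P^*$ be any probability measure on $I^D$, and let $\hat g$ solve (1) with the classes above. For every $\tau>0$, with probability at least $1-2e^{-\tau}$,*
$$d_\gamma(P^*,P_{\hat g})\lesssim\underbrace{\sqrt{\frac{S_g+S_f+\tau}{m}}}_{\mathrm I}+\underbrace{\varepsilon(\Gamma)+\inf_{P\in\mathcal P}d_0(P^*,P)}_{\mathrm{II}}+\underbrace{\bar\rho+\sqrt{\frac\tau n}}_{\mathrm{III}}.$$
*The same bound with $\tau=0$ holds in expectation.*

As in [UG], the terms account for sampling, approximation and observation. The infimum vanishes when $P^*\in\mathcal P$, and otherwise covers contamination or misspecification.

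**Proof Outline.** Given two candidate densities and a test function, we round the test function coarsely far from their boundaries and more finely inside shrinking tubes around them. We round upward where the first density appears larger, and downward where it appears smaller. This preserves the gap between the two integrals up to $O(\rho)$. Each refinement is supported on a thin tube, so it has small variance. These two facts give Lemma 1. For Lemma 2, we sample from a lower approximation of the density and restore the missing mass by matching local moments. The minimizing property of $\hat g$ then gives the theorem. □

**Theorem 2.** (Minimax Lower Bound)
*Under (3),*
$$\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,d_\gamma(P,\hat P)\gtrsim\rho,$$
*where the infimum is over all estimators.*

Taking $\Gamma$ to be a large enough power of $n$ and $m\ge n(S_g+S_f)$ makes terms I and II of order at most $\rho$ on $\mathcal P$. The GAN is then minimax optimal whenever $\bar\rho=\rho$.

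**Corollary 1.** (Convergence Rates of GANs)
*Let $\gamma\ne D/2$ and $m\ge n(S_g+S_f)$. In each case below, both the minimax risk and the maximal risk of the GAN have the stated order.*

*(i) Let $r=1$, $\alpha=2\beta$, $\beta\ge1$, $M\le n^{1/(2\beta+D)}$ and $\Gamma=n^{D/(2\beta+D)}$. The order is*
$$n^{-1/2}+n^{-\frac{\beta+\gamma}{2\beta+D}}.$$

*(ii) Let $M\le n$, $1\le Mr^D<2^D$ and $\gamma\neq(D-1-\alpha)/2$, and let $\Gamma$ be a large enough power of $n$. The order is*
$$n^{-1/2}+M^{-\gamma/D}\Big\{(M/n)^{\frac{\beta+\gamma}{2\beta+D}}+(M/n)^{\frac{\alpha+\gamma}{\alpha+D-1}}\Big\}.$$

For total variation we can remove (3), and two further terms appear.

**Theorem 3.** (Any Number of Components)
*Let $\gamma=0$, and do not assume (3). Put $\theta=\mu\nu^{-\alpha/(\alpha+D-1)}$ and*
$$\rho_{\mathrm{TV}}=\min\Big\{1,\ \nu^{-\frac{\beta}{2\beta+D}}+(M/n)^{\frac{\beta}{2\beta+D-1}}+\theta+\theta^{\frac{\alpha+D-1}{2\alpha}}\Big\}.$$
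*The minimax risk over $\mathcal P$ is at least $c\rho_{\mathrm{TV}}$. A GAN of the form (1), with $O(n\log^Cn)$ nonzero parameters and $m=O(n^2\log^Cn)$, has risk at most $C\rho_{\mathrm{TV}}$, with an extra factor $\log n$ if $\alpha=D-1$.*

**Remark 1.** (Separated Components)
All our lower bounds remain valid when the components are required to lie at positive distance from one another. See B.7.

## 5 Discussion

In the setting of [UG], up to $n^{1/(2\beta+D)}$ unknown components cost nothing in rate: the error is that of one smooth density on a known cube. In total variation, Theorem 3 shows that this holds exactly when $M=O(n^{1/(2\beta+D)})$. For rougher boundaries the third term of (2) can dominate, and the risk then grows linearly in $M$.

As an example, take Wasserstein loss with $D=10$, $\beta=3$ and $\alpha=6$. The bound of [UG] is at best $n^{-1/10}$, linear estimators cannot beat $n^{-1/6}$, and our GAN attains the optimal $n^{-1/4}$. Corollary 1(i) also gives a rule for the architecture: $n^{D/(2\beta+D)}$ generator parameters suffice, up to logarithms.

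The results have the following limits.

- A logarithmic gap remains at the exceptional exponents.
- For $\gamma>0$, we do not determine the rate when (3) fails.
- The classes $\mathcal F$ and $\mathcal G$ are specially constructed and depend on the model parameters. The discriminators have large Lipschitz constants. We make no claim about unrestricted network classes or about solving (1) efficiently.

### 5.1 Related Works

For $0<\gamma<D/2$, Huang et al. (2022) prove the GAN rate $n^{-\gamma/D}$ for arbitrary measures on the cube. The rate $n^{-(\beta+\gamma)/(2\beta+D)}+n^{-1/2}$ for globally smooth densities goes back to Liang (2021) and Singh et al. (2018). Uppal et al. (2019) extend it to Besov classes and separate GANs from linear estimators there. A density with a jump has Besov smoothness at most one for integrability indices at least one, so that theory gives no exponent above $(1+\gamma)/(2+D)$ here.

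The closest GAN result is that of Stéphanovitch et al. (2024). They reach the smooth rate, up to logarithms, for globally smooth images of a torus and for globally smooth densities. Tang and Yang (2023) treat unknown manifolds that have no boundary, or whose density decays smoothly at the boundary. These models do not contain Definition 1, and the results do not track the number of components.

The exponent $\alpha/(\alpha+D-1)$ is classical in set estimation (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Reiß and Selk (2017) show that a single linear functional of a boundary can be estimated faster than the boundary itself. Our loss requires such a gain uniformly over a Hölder ball, with an unknown density and many boundaries.

Several tools are borrowed:

- Polynomial coding is due to Kolmogorov and Tikhomirov (1961).
- Testing with the sign of a density difference is due to Yatracos (1985).
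- Discriminators indexed by pairs of candidates appear in Chae (2022) and Stéphanovitch et al. (2024).
- Stopping a chain at a level that depends on the point resembles the argument of Ossiander (1987).
- Bit extraction by networks follows Bartlett et al. (1998).
- Proposition 1 uses the convex hull principle for linear estimators (Donoho and Johnstone, 1998).

## 6 Conclusion

We have identified the statistical cost of a disconnected support in terms of the number, size and smoothness of its components. GANs with boundary-adapted discriminators attain this cost, whereas linear methods cannot use more than one derivative of the local densities.

# Supplementary Materials

## A Some Additional Information

For integers $j\ge0$, put
$$N_j=M2^{j(D-1)},\qquad U_j=2^{(k+j)D}+N_j,\qquad V_j=\mu2^{-j\alpha}.$$
These will be the length of a boundary code, the length of a density code, and the volume of a tube. Nothing in this section uses (3).

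### A.1 Polynomial Codes

A dyadic cube of level $j$ has side $2^{-j}$. Cubes and windows are taken half-open, except on the upper faces of $I^D$. This changes only null sets.

Let $u\in H^s_K(I^d)$ with $s>0$. On a level-$j$ cube with corner $y_0$, take the Taylor polynomial of $u$ at $y_0$ of degree $\lceil s\rceil-1$. Write it in the variable $2^j(y-y_0)$ and round its coefficients to multiples of $2^{-\lceil js\rceil}$. This defines a piecewise polynomial $u^{(j)}$ within $O(2^{-js})$ of $u$. For $s=0$, set $u^{(j)}=0$.

The polynomials of a cube and of its parent differ by $O(2^{-js})$ on the smaller cube. By equivalence of norms on polynomials of bounded degree, the parent's polynomial leaves only $O(1)$ possibilities for the child's. There are also $O(1)$ possibilities at level zero. Hence *a forest of $N$ dyadic cubes rooted at level zero, together with its polynomials, can be encoded in $O(N)$ bits.*

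A *pixel* is a dyadic cube of level $b=\lceil C_0\log(n\Gamma)\rceil$. From now on, every polynomial is evaluated at the centre of the pixel containing $x$, converted to local coordinates where appropriate. The number $k$ and all levels used below are $O(\log(n\Gamma))$. So, for large $C_0$, there is an integer constant $A$ such that we still have
$$|u-u^{(j)}|\le A2^{-\lceil js\rceil}.\tag{4}$$

### A.2 Tubes and Local Densities

Fix a representation of each $p\in\mathcal P$, with its components sorted by window. There are at most $(2/r)^D\le2^DM$ windows, so unary counts specify the windows of all components in $O(M)$ bits.

The *boundary code of level $j$* lists the windows, the direction and sign of each horizon set, and $h^{(0)},\dots,h^{(j)}$ for each boundary function $h$. Its length is $O(N_j)$.

Consider one boundary and a point $x$ in its window. Let $z(x)=\pm(y_d-h(y_{-d}))$, and let $z^{(l)}(x)$ be the same expression computed with $h^{(l)}$ at the pixel centre. After enlarging $A$, we have $|z-z^{(l)}|\le w_l:=A2^{-\lceil l\alpha\rceil}$. Define the decreasing tubes
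$$T_j(p)=\bigcap_{l=0}^{j}\ \bigcup_{\text{boundaries}}\{x\text{ in the boundary's window}:|z^{(l)}(x)|\le w_l\}.$$
Each $T_j(p)$ is a union of pixels determined by the boundary code of level $j$.

In local coordinates, $T_j(p)$ lies within vertical distance $2w_j$ of $MJ$ graphs. These graphs are uniformly Lipschitz, and $w_j\lesssim2^{-j}$, because $\alpha\ge1$. Therefore
$$\lambda(T_j(p))\lesssim V_j,\qquad T_j(p)\text{ meets }O(N_j)\text{ dyadic cubes of level }k+j+1.\tag{5}$$

If $x\notin T_j(p)$, there is an $l\le j$ at which all the relevant values satisfy $|z^{(l)}(x)|>w_l$. They then have the same signs as the values $z(x)$. So the code determines which components contain $x$, and the answer is constant on the pixel of $x$. In particular, at most one component contains $x$.

The *density code of level $t$* lists, for every $i$ and $l\le t$, the level-$l$ cubes that meet $S_i$, with the polynomials $u_i^{(l)}$ on them. Such a cube either lies in $S_i$ or meets one of its $J$ graphs. There are thus at most $\lambda(S_i)2^{lD}+O(2^{l(D-1)})$ of them. Since $\sum_i\lambda(S_i)\le r^{-D}$, this code has length $O(U_t)$.

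Off $T_j(p)$, let $\bar p_t$ equal $u_i^{(t)}$ on component $i$ and zero outside all components. It is determined there by the two codes, and
$$|p-\bar p_t|\le A2^{-\lceil t\beta\rceil}.\tag{6}$$

### A.3 From Codes to Networks

Say that a function of a bit string has *complexity $N$* if a Boolean circuit with $Nb^{O(1)}$ gates and depth $b^{O(1)}$ computes it. We always have $N\le2^{O(b)}$, so there are at most $2^{Nb^{O(1)}}$ such circuits.

Testing whether a pixel lies in a given dyadic box, evaluating a stored polynomial at its centre, and comparing two results are exact operations on $O(b)$-bit numbers. Each has complexity one. Sums and disjunctions can be computed by binary trees. Running through the stored polynomials therefore computes the indicators of $T_0(p),\dots,T_j(p)$, and $\bar p_t$ off $T_j(p)$, with complexity $N_j+U_t$.

A ReLU network simulates gates exactly, through $(v+v'-1)_+$ and $(1-v)_+$. Carrying values between layers multiplies its size by at most the depth.

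To obtain input bits, put $\operatorname{bit}(v)=\min\{1,2^{3Db}(v-\frac12)_+\}$ and iterate $v\mapsto2v-\operatorname{bit}(v)$ in each coordinate, for $O(b^2)$ steps. This returns the exact binary digits and the exact remainder, unless some true remainder falls in $[\frac12,\frac12+2^{-3Db})$. The exceptional set $E\subset I^D$ has $\lambda(E)\lesssim2^{-2Db}$. Consequently
$$Q(E)\lesssim n^{-1}\tag{7}$$
for every $Q\in\mathcal P$. The same holds for every probability measure whose density is constant on pixels, since that density is at most $2^{Db}$.

A circuit of complexity $N$ thus becomes a network that is exact off $E$. It has $Nb^{O(1)}$ parameters, depth $b^{O(1)}$, and weights at most $2^{O(b)}$. We clip its output to the intended range.

## B Proofs

### B.1 Proof of Lemma 1

Steps 1–3 hold for any levels $0\le j_0\le j_1\lesssim\log n$ with $U:=U_{j_0}\lesssim n$.

**Step 1: construction.** Take $P,Q\in\mathcal P$ with densities $p,q$, and take $f\in H_1^\gamma(I^D)$. For $j\ge-k$, write $f_j=f^{(k+j)}$ and $e_j=A2^{-\lceil(k+j)\gamma\rceil}$. Then $|f-f_j|\le e_j$ by (4). Put $T_j=T_j(p)\cup T_j(q)$. Off $T_{j_1}$, put $\sigma=\operatorname{sign}(\bar p_{j_0}-\bar q_{j_0})$.

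Set $F_{-k-1}=0$, $F_j=f_j$ for $-k\le j<j_0$, and $F_{j_0}=f_{j_0}+e_{j_0}\sigma\mathbf 1_{T_{j_0}^c}$. For $j_0<j\le j_1$, set
$$F_j=\begin{cases}F_{j-1}&\text{off }T_{j-1},\\ f_j+e_j\sigma\mathbf 1_{T_j^c}&\text{on }T_{j-1}.\end{cases}$$
The final function $F=F_{j_1}$ satisfies
$$\|F-f\|_\infty\le2e_{j_0}.\tag{8}$$

For $j_0\le j\le j_1$, the functions $F_{-k},\dots,F_j$ are determined by:

- the boundary codes of $p$ and $q$ at level $j$;
- their density codes at level $j_0$;
- the functions $f_{-k},\dots,f_{j_0}$;
- for $j_0<l\le j$, the polynomials of $f_l$ on the level-$(k+l)$ cubes meeting $T_{l-1}$.

The cubes in the last two items form a tree, because the tubes decrease. By (5) and A.1, the whole description takes $O(U+N_j)$ bits.

By A.3, $F$ has complexity $U+N_{j_1}$. Choose one clipped network for each distinct $F$, and let $\mathcal F$ consist of these networks and their negatives. This class is uniformly bounded by (8). By (7), replacing the functions $F$ by their networks changes the estimates in Steps 2 and 3 by $O(1/n)$.

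**Step 2: bias.** Let $x\notin T_{j_1}$, and let $j\ge j_0$ be the first index with $x\notin T_j$. Then $F=f_j+e_j\sigma$ at $x$, so
$$(f-F)(p-q)\le e_j\big\{|p-q|-\sigma(p-q)\big\}\le4Ae_{j_0}2^{-j_0\beta}.$$
For the last inequality, (6) shows that the braces vanish whenever $|p-q|>2A2^{-j_0\beta}$.

On $T_{j_1}$ we have $F=f_{j_1}$, and $|p-q|\le K$ almost everywhere. Integrating and using (5),
$$d_\gamma(P,Q)\le d_{\mathcal F}(P,Q)+C\big(e_{j_0}2^{-j_0\beta}+e_{j_1}V_{j_1}+n^{-1}\big).\tag{9}$$

**Step 3: stochastic error.** We use Bernstein's maximal inequality (van der Vaart, 1998, Lemma 19.33). If a finite class $\Phi$ satisfies $\|\phi\|_\infty\le e$, $P\phi^2\le e^2v$ and $\log(1+|\Phi|)\le N$, then
$$\mathbb E\max_{\phi\in\Phi}|(P_n-P)\phi|\lesssim e\big(\sqrt{vN/n}+N/n\big).$$

Apply this, for each $j$, to the class of all increments $F_j-F_{j-1}$. These are bounded by $O(e_j)$. For $j<j_0$ they are described by $O(2^{(k+j)D})$ bits, and for $j\ge j_0$ by $O(U+N_j)$ bits.

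For $j>j_0$, an increment vanishes off its own tube $T_{j-1}$. Since every $P\in\mathcal P$ satisfies $P\le K\lambda$, this tube has probability $O(\min\{1,V_j\})$, whichever pair of densities produced it. Summing over $j$,
$$\begin{aligned}\mathbb E\,d_{\mathcal F}(P_n,P)\lesssim{}&\frac1n+\sum_{j=-k}^{j_0-1}e_j\sqrt{\frac{2^{(k+j)D}}n}+e_{j_0}\sqrt{\frac Un}\\&+\sum_{j_0<j\le j_1}e_j\left\{\sqrt{\frac{\min\{1,V_j\}(U+N_j)}n}+\frac{U+N_j}n\right\}.\end{aligned}\tag{10}$$

**Step 4: choice of levels.** Let $j_0\ge0$ be least with $2^{j_0(2\beta+D)}\ge\nu$. Let $j_1\ge j_0$ be least with $2^{j_1(\alpha+D-1)}\ge\nu$. By (3), $\mu\le K2^{j_0}$. Hence
$$U_t\asymp2^{(k+t)D}\ \ (t\ge j_0),\qquad V_{j_0}\le K,\qquad\sqrt{U/n}\asymp2^{-j_0\beta},\qquad e_{j_0}\asymp\delta^\gamma.\tag{11}$$
Also $U+N_{j_1}\lesssim\delta^{-D}+M\nu^{(D-1)/(\alpha+D-1)}$, which gives the stated size and cardinality of $\mathcal F$.

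Write $\rho_2,\rho_3$ for the second and third terms of (2). Then $e_{j_0}2^{-j_0\beta}\asymp\rho_2$ and $e_{j_1}V_{j_1}\lesssim\rho_3$, so (9) proves (a).

The first line of (10) is at most a constant times $n^{-1/2}\sum_{i=0}^{k+j_0}2^{i(D/2-\gamma)}$. This is $O(n^{-1/2}+\rho_2)$ if $\gamma\ne D/2$, and $O(n^{-1/2}\log n)$ otherwise.

In the second line, the terms involving $U$ sum to $O(\rho_2)$. Indeed, $\sum_{j>j_0}\sqrt{V_j}\lesssim1$, and $j_1\sqrt{U/n}\lesssim\nu^{-\beta/(2\beta+D)}\log(2\nu)\lesssim1$.

For $j_0<j\le j_1$ we have $2^{j(\alpha+D-1)}\lesssim\nu$, which means $N_j/n\lesssim V_j$. The remaining terms are therefore bounded by a constant times
$$\sum_{j_0<j\le j_1}e_j\sqrt{V_jN_j/n}\asymp\mu r^\gamma\nu^{-1/2}\sum_{j_0<j\le j_1}2^{j(D-1-\alpha-2\gamma)/2}.$$
Suppose the sum is nonempty. There are three cases.

- If the exponent is positive, the last term dominates and has order $\rho_3$.
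- If it is negative, the sum is $O(e_{j_0}\sqrt{V_{j_0}N_{j_0}/n})=O(\rho_2)$.
- If it is zero, the sum is $O(\rho_3\log n)$.

This proves (b). □

### B.2 Proof of Lemma 2

Take levels $t\ge j_0$ and $t'\ge0$, both $O(\log(n\Gamma))$.

**Step 1: an approximating measure.** Define $p_-=(\bar p_t-A2^{-\lceil t\beta\rceil})_+$ off $T_{t'}(p)$, and $p_-=0$ on $T_{t'}(p)$. By (5) and (6), $0\le p_-\le p$ and
$$\pi:=\int(p-p_-)\lesssim2^{-t\beta}+V_{t'}.$$
If $\pi>1/2$, replace $p_-$ by zero. This at most doubles $\pi$.

Consider the measure $(p-p_-)\lambda$ on one cube of level $k+j_0$. By Carathéodory's theorem, some nonnegative measure with $O(1)$ atoms in the closed cube has the same moments up to degree $\lceil\gamma\rceil$. Do this on every such cube, and spread each atom uniformly over a pixel containing it. Adding $p_-\lambda$ gives a probability measure $P'$ whose density is constant on pixels.

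Clearly $d_0(P,P')\le2\pi$. For $\gamma>0$, Taylor expansion on each cube and the matching of moments give
$$d_\gamma(P,P')\lesssim\big(2^{-(k+j_0)\gamma}+2^{-b\min\{\gamma,1\}}\big)\pi\lesssim e_{j_0}\pi.$$
The final bound holds for $\gamma=0$ as well. By (8), $|(P-P')F|\le d_\gamma(P,P')+2e_{j_0}d_0(P,P')$. Together with (7), this yields
$$d_\gamma(P,P')+d_{\mathcal F}(P,P')\lesssim e_{j_0}(2^{-t\beta}+V_{t'})+n^{-1}.\tag{12}$$

**Step 2: sampling.** The measure $P'$ is a mixture of $O(U)$ listed pixels and, if $p_-\neq0$, the density $p_-/(1-\pi)$. Select a mixture component by comparing a uniform $2b$-bit number with the rounded cumulative weights. Rounding costs $O(U2^{-2b})=O(1/n)$ in total variation.

To sample from $p_-/(1-\pi)$, propose a uniform pixel and accept it with probability $p_-/2^{\lceil\log K\rceil}$. This probability is a dyadic number with $O(b)$ bits, so the test is exact. Each trial succeeds with probability at least $1/(4K)$. Take the first success among $b$ trials, and a fixed pixel if all fail. Failure has probability at most $1/n$ when $C_0$ is large.

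This procedure uses $O(b^2)$ fair bits and has complexity $U_t+N_{t'}$. Take the bits from the leading digits of $Z$. The vector of remainders is uniform on $I^D$ and independent of those digits. Output the corner of the selected pixel plus $2^{-b}$ times this vector.

By A.3, we obtain a network $g_P$, determined by the circuit, with $d_0(P_{g_P},P')\lesssim1/n$. So (12) also holds with $P_{g_P}$ in place of $P'$.

**Step 3: choice of levels.** Let $t$ be least with $2^{(k+t)D}\ge\Gamma$. Then $t\ge j_0$, since $\Gamma\ge\delta^{-D}$. Let $t'\ge0$ be least with $N_{t'}\ge\Gamma$. By (11) and $M\le U\lesssim\Gamma$, we have $U_t+N_{t'}\lesssim\Gamma$. This gives the size and cardinality of $\mathcal G$.

Finally, $2^{-t\beta}\le(r^D\Gamma)^{-\beta/D}$ and $V_{t'}\le\mu(M/\Gamma)^{\alpha/(D-1)}$. Substituting these into (12) proves the lemma. □

### B.3 Proof of Theorem 1

Choose $P\in\mathcal P$ with $d_0(P^*,P)$ within $1/n$ of the infimum, and $Q\in\mathcal P$ with $\hat g=g_Q$. Let $\varepsilon'$ be the bound in Lemma 2, including its constant, and put
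$$\mathcal E_1=d_{\mathcal F}(P_n,P),\qquad\mathcal E_2=\max_{g\in\mathcal G}d_{\mathcal F}(P_{g,m},P_g).$$
By (1),
$$d_{\mathcal F}(P_n,P_{\hat g,m})\le d_{\mathcal F}(P_n,P_{g_P,m})\le\mathcal E_1+\mathcal E_2+\varepsilon'.$$
The triangle inequality gives $d_{\mathcal F}(P,Q)\le2(\mathcal E_1+\mathcal E_2+\varepsilon')$. Lemma 1(a) and Lemma 2 then give
$$d_\gamma(P^*,P_{\hat g})\le d_0(P^*,P)+2\mathcal E_1+2\mathcal E_2+3\varepsilon'+C\rho.$$

Couple each observation with a draw from $P$, so that the two differ with probability $d_0(P^*,P)/2$. Since $\mathcal F$ is bounded, Lemma 1(b) gives $\mathbb E\mathcal E_1\lesssim\bar\rho+d_0(P^*,P)$.

Hoeffding's inequality and a union bound over $\mathcal F\times\mathcal G$ give $\mathbb E\mathcal E_2\lesssim\sqrt{(S_f+S_g)/m}$. This proves the bound in expectation.

Changing one sample point changes $\mathcal E_1$ by $O(1/n)$ or $\mathcal E_2$ by $O(1/m)$. McDiarmid's inequality, applied to each, gives the probability bound. □

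### B.4 Proof of Theorem 2

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let $P_\omega$, $\omega\in\{\pm1\}^N$, be measures whose squared Hellinger distance is at most $1/n$ whenever their indices differ in one coordinate. Then every estimator of $\omega$ from $n$ observations makes at least $cN$ errors in expectation, for some $\omega$.

Suppose also that functions $f_1,\dots,f_N$ satisfy $\sum_i\pm f_i\in H^\gamma_1$ for all signs, and that $P_\omega f_i=c_i+\zeta\omega_i$ with $\zeta>0$. Then
$$d_\gamma(\hat P,P_\omega)\ge\sum_i|\hat Pf_i-P_\omega f_i|\ge\zeta\,\#\{i:\operatorname{sign}(\hat Pf_i-c_i)\ne\omega_i\}.$$
So the minimax risk is $\gtrsim N\zeta$.

Tile $I^D$ by $r^{-D}$ windows. We work in local coordinates, with separate signs in each window. Let $\psi\ne0$ be smooth, with zero integral and compact support in the open unit cube of dimension $D$ or $D-1$, as appropriate. For $1/\eta\in\mathbb N$, let $\psi_R$ be its rescaled copy on a grid cube $R$ of side $\eta$. The constants $c,c'$ below are small.

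**Density perturbations.** Let each window be one component, with density $1+c\eta^\beta\sum_R\omega_R\psi_R$, where $\eta=1/\lceil\nu^{1/(2\beta+D)}\rceil$. Neighbouring measures have squared Hellinger distance $O(c^2r^D\eta^{2\beta+D})\le1/n$. The tests $c'(r\eta)^\gamma\psi_R$ give $N\zeta\asymp r^\gamma\eta^{\beta+\gamma}\asymp\rho_2$.

The two densities $1\pm cn^{-1/2}\psi(x)$, with the single test $c'\psi(x)$, give the term $n^{-1/2}$.

**Boundary perturbations.** Take an integer $\mu_0\ge1$, a number $a\in(0,1]$, and $\eta$ with $\mu_0\eta^\alpha\le K$. Divide each window into $\mu_0$ horizontal layers of equal height. Cut layer $i$ along the graph
$$y_D=\frac{i-1/2}{\mu_0}+c\eta^\alpha\sum_R\omega_{i,R}\psi_R(y_{-D}).$$
Use density $1+a$ below the graph and $1-a$ above it. This is a probability density with $2\mu_0$ components per window, or $\mu_0$ if $a=1$. Neighbouring measures have squared Hellinger distance
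$$O(ca^2r^D\eta^{\alpha+D-1}).\tag{13}$$

Use the tests $c'(r\eta)^\gamma\psi_R(y_{-D})\chi_i(y_D)$, where $\chi_i$ is supported in layer $i$ and equals one on the range of its graph. For $\gamma=0$, take the indicator of the layer. For $\gamma>0$, we require $\mu_0\eta\le K$ and take a rescaled smooth cutoff. It is supported within $\eta/(4K)$ of the middle of the layer and equals one within $\eta/(8K)$.

The tests have disjoint supports, and all their signed sums lie in $H^\gamma_1$. Integrating first in $y_D$ gives $\zeta\asymp a(r\eta)^\gamma r^D\eta^{\alpha+D-1}$. Since $N=r^{-D}\mu_0\eta^{1-D}$,
$$N\zeta\asymp a\mu_0r^\gamma\eta^{\alpha+\gamma}.\tag{14}$$

If $\alpha\le2\beta+1$, choose $a=1$, $\mu_0=\lfloor\mu\rfloor$ and $\eta=1/\lceil\nu^{1/(\alpha+D-1)}\rceil$. Condition (3) gives $\mu_0\eta\le K$. Then (13) is at most $1/n$, and (14) has order $\rho_3$.

If $\alpha>2\beta+1$, the term $\rho_3$ is dominated by the others. For $\gamma\le D-1$,
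$$\frac{\alpha+\gamma}{\alpha+D-1}\ge\frac{2\beta+1+\gamma}{2\beta+D},$$
so (3) gives $\rho_3\le K\rho_2$. For $\gamma>D-1$, we have $\rho_3\le\mu r^\gamma/\nu\le Kr^{D/2}\nu^{-1/2}=Kn^{-1/2}$. □

### B.5 Proofs of Corollary 1 and Theorem 3

**Corollary 1.** In (i), $M\le\delta^{-1}$ and $\Gamma=\delta^{-D}$. Hence
$$\varepsilon(\Gamma)\le\delta^\gamma(\delta^\beta+\delta^{2\beta-1})\le2\delta^{\beta+\gamma}.$$
Moreover $\rho_3\le n^{-c}\delta^{2\beta+\gamma-1}$ for some $c>0$, so $\rho_3\log n\lesssim\rho_2$. In (ii), condition (3) holds, $r\asymp M^{-1/D}$ and $\nu\asymp n/M$. Theorems 1 and 2 give both claims. □

**Theorem 3, upper bound.** We may assume $\theta\le1$, since $d_0\le2$. Then $M/n=\mu/\nu\le\nu^{-(D-1)/(\alpha+D-1)}$. Put
$$\epsilon=\nu^{-\frac\beta{2\beta+D}}+(\mu/\nu)^{\frac\beta{2\beta+D-1}},\qquad\theta_*=\theta^{\frac{\alpha+D-1}{2\alpha}}.$$
Let $j_0\ge0$ be least with $2^{-j_0\beta}\le\epsilon$, and let $j_1\ge j_0$ be least with $2^{j_1(\alpha+D-1)}\ge\nu$. Then
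$$U\lesssim n\epsilon^2,\qquad j_1\epsilon\lesssim1,\qquad V_{j_1}\le\theta,\qquad N_{j_1}\lesssim U+n\theta.$$

Use Steps 1–3 of B.1 and Steps 1–2 of B.2, with $t=j_0$, $t'=j_1$ and $\Gamma=n$. None of these steps uses (3). All complexities are $O(n)$, and the errors in (9) and (12) are $O(\epsilon+\theta)$.

It remains to bound (10). Its first line is $O(\epsilon)$, and the terms $(U+N_j)/n$ sum to $O(\epsilon+\theta)$. We split the square roots into their $U$ and $N_j$ parts. If $2^j\le\mu$, then $U\le2N_j$, so the $U$ part is absorbed by the $N_j$ part. Over the indices with $2^j>\mu$ we have $\sum\sqrt{V_j}\lesssim1$, so their $U$ parts total $O(\epsilon)$.

The terms $\sqrt{\min\{1,V_j\}N_j/n}$ grow geometrically while $2^{j\alpha}\le\mu$, and are then at most $\theta_*$. Afterwards they equal $\mu\nu^{-1/2}2^{j(D-1-\alpha)/2}$. This expression equals $\theta_*$ at $2^{j\alpha}=\mu$, and has order $\theta$ at $j=j_1>j_0$. Their sum is therefore $O(\theta+\theta_*)$, with an extra factor $\log n$ when $\alpha=D-1$. The argument of B.3 completes the upper bound.

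**Theorem 3, lower bound.** The class grows with $M$. If $\theta>1$, reduce $M$ so that $\mu=\lfloor\nu^{\alpha/(\alpha+D-1)}\rfloor$, which makes $\theta\in[1/2,1]$. So we may again assume $\theta\le1$. We obtain the four terms in turn.

- The density perturbations of B.4 give $\nu^{-\beta/(2\beta+D)}$.
- Divide each window into $\lfloor\mu\rfloor$ flat layers. Give layer $i$ the density $1+c\eta^\beta\sum_R\omega_{i,R}\psi_R(y_{-D})$, with $\eta=1/\lceil(\nu/\mu)^{1/(2\beta+D-1)}\rceil$. Neighbours have squared Hellinger distance $O(c^2r^D\eta^{2\beta+D-1}/\mu)\le1/n$. The tests $c'\psi_R$, restricted to single layers, give $N\zeta\asymp\eta^\beta$. This is the second term.
- The boundary perturbations with $a=1$, $\mu_0=\lfloor\mu\rfloor$ and $\eta=1/\lceil\nu^{1/(\alpha+D-1)}\rceil$ satisfy $\mu_0\eta^\alpha\le\theta\le1$. They give the term $\theta$.
- If $\mu\ge2$, use the boundary perturbations with $a=\theta_*$, $\mu_0=\lfloor\mu/2\rfloor$ and $\eta=1/\lceil\mu^{1/\alpha}\rceil$. Then (13) is at most $1/n$, and (14) has order $\theta_*$. If $\mu<2$, then $\theta_*\asymp\nu^{-1/2}$, which is dominated by the first term. □

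### B.6 Proof of Proposition 1

Let $\mathcal R$ be the maximal risk, and put $\mathcal Kf(x)=\int f\,d\kappa(x,\cdot)$. By Jensen's inequality, $|P(\mathcal Kf-f)|\le\mathcal R$ for all $f\in H_1^\gamma$ and $P\in\mathcal P$.

Let $\Omega$ be the intersection of a half-space with $I^D$. Solving its equation for the coordinate with the largest coefficient in absolute value shows that $\Omega$ and its complement are horizon sets, up to null sets. So the densities $1$ and $(1+\mathbf 1_\Omega)/(1+\lambda(\Omega))$ both belong to the class. Hence
$$\Big|\int_\Omega(\mathcal Kf-f)\Big|\le3\mathcal R.\tag{15}$$

Put $W=\lceil n^{1/(D+2)}\rceil$ and $\varphi_\xi(x)=e^{2\pi\mathrm i\xi\cdot x}$, for $\xi\in\mathbb Z^D$ with $0<|\xi|_\infty<W$. We have
$$\overline{\varphi_\xi(x)}=1-2\pi\mathrm i\int_{-DW}^{DW}e^{-2\pi\mathrm iv}\,\mathbf 1\{\xi\cdot x\ge v\}\,dv.$$
The real and imaginary parts of $\varphi_\xi$ lie in $H^\gamma_{CW^\gamma}$. So (15) gives
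$$|\langle\mathcal K\varphi_\xi,\varphi_\xi\rangle-1|\le CW^{1+\gamma}\mathcal R.$$
If the right side is at least $1/2$, we are done. Assume otherwise, so that all these inner products have real part at least $1/2$.

Let $\Psi=\sum_{\xi\ne0}c_\xi\varphi_\xi$ with $c_\xi=\prod_d(1-|\xi_d|/W)_+$. This is the product Fejér kernel minus one, so $\|\Psi\|_1\le2$, $\|\Psi\|_\infty\le W^D$ and $\|\Psi\|_2^2\asymp W^D$. Put $\Psi_y=\Psi(\cdot-y)$ and $G_y=\mathcal K\Psi_y-\int\mathcal K\Psi_y$. Orthogonality gives
$$\int_{I^D}\langle G_y,\Psi_y\rangle\,dy=\sum_{\xi\neq0}c_\xi^2\operatorname{Re}\langle\mathcal K\varphi_\xi,\varphi_\xi\rangle\gtrsim W^D.$$

Now let the observations be uniform. Symmetrization and Khintchine's inequality, followed by Cauchy–Schwarz, give
$$\mathbb E\Big|\sum_iG_y(X_i)\Big|\gtrsim\mathbb E\Big(\sum_iG_y(X_i)^2\Big)^{1/2}\ge\mathbb E\frac{\sum_i|G_y\Psi_y|(X_i)}{(\sum_i\Psi_y(X_i)^2)^{1/2}}\ge\frac{n\langle G_y,\Psi_y\rangle}{(W^{2D}+n\|\Psi\|_2^2)^{1/2}}.$$
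For the last step, treat each summand separately: bound its own term in the denominator by $W^{2D}$, and apply Jensen's inequality to the other terms. Since $W^D\lesssim n$,
$$\mathbb E\int|(\hat P-\mathbb E\hat P)\Psi_y|\,dy\gtrsim\sqrt{W^D/n}.$$

The integral equals $(\hat P-\mathbb E\hat P)(\Psi*\sigma)$ for some function $|\sigma|\le1$. The convolution is a trigonometric polynomial, bounded by 2 and of degree less than $W$ in each variable. By Bernstein's inequality for derivatives, it lies in $H^\gamma_{CW^\gamma}$. Since $\mathbb E\,d_\gamma(\hat P,\mathbb E\hat P)\le2\mathcal R$, we conclude that
$$\mathcal R\gtrsim W^{D/2-\gamma}n^{-1/2}\asymp n^{-\frac{1+\gamma}{2+D}}.\qquad\square$$

### B.7 Proof of Remark 1

Every component used in B.4–B.6 is a box, a box with one curved face, or a half-space intersected with the cube. Each is defined by at most $2D\le J$ constraints. Move each constraint inward by $s>0$ and renormalize the density.

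For small $s$, the resulting measure $P^{(s)}$ lies in $\mathcal P$ and has separated components. As $s\to0$, its density converges to that of $P$ almost everywhere and in $L^1$. By Fatou's lemma, the risk of any estimator at $P$ is at most the lower limit of its risks at $P^{(s)}$. Each lower bound therefore carries over. □
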